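# The minimax rate for estimating the Yin–Yuan dependence index under smooth conditional quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the dependence index of Yin and Yuan can be estimated when a real variable $X$ has conditional quantile functions in a fixed $s$-Hölder ball on $[0,1]^q$. The conditioning vector has an unknown density that is bounded below and has smoothness greater than $q/2$. The minimax mean absolute error is of order $n^{-1/2}+n^{-\{s+\min(s,1)\}/q}$, except that our bounds differ by a factor $\log n$ in the four cases $q=4s\le4$. For $q\ge5$, root-$n$ estimation is therefore possible exactly when $s\ge q/2-1$, rather than at the usual threshold $q/4$ for quadratic functionals. The lower bound already holds for regression with independent additive errors and a known uniform design. The upper bound uses data-driven slices that change with the frequency of the characteristic function.

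*Key words and phrases:* Characteristic function, conditional quantile, dependence, minimax rate, slicing.

## 1 Introduction

An index that ranges from independence to functional dependence describes the strength of a relation only if its value can be estimated. For unconditional measures, such as the Hilbert–Schmidt independence criterion, the optimal rate is $n^{-1/2}$ (Cribeiro-Ramallo, Kalinke, and Szabó (2026)). Conditional measures are harder. Yin and Yuan (2020) defined a class of them by comparing conditional with marginal characteristic functions. The weight of Székely, Rizzo, and Bakirov (2007) gives their index $\mathcal C^2(X|\mathbf Y)$, for which they proposed slicing and kernel estimators. They proved the kernel estimator consistent when the joint density has more than $q/2$ derivatives in $\mathbf y\in\mathbb R^q$, among other conditions. Deb, Ghosal, and Sen (2020) estimated the normalized index using nearest neighbor graphs, and obtained rates of convergence. For a related coefficient, Azadkia, Chen, and Han (2026) reached the root-$n$ rate when the conditional distribution functions are sufficiently smooth. Dette and Han (2026) developed efficient cross-fitted estimators for measures of this type. Ansari and Wiesel (2026) bounded the error of plug-in estimators under a Lipschitz condition on the conditional laws.

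Smoothness of a conditional density or distribution function excludes $X=g(\mathbf Y)$, which is the case in which the normalized index equals one. We assume instead that the conditional quantiles are smooth, as in nonparametric quantile regression (Chaudhuri (1991)). This allows atoms, and noise of any size down to zero. For $s$-Hölder quantiles and a smooth positive design density, we show that the minimax rate is

$$n^{-1/2}+\begin{cases}n^{-2s/q},&0<s\le1,\\ n^{-(s+1)/q},&s\ge1,\end{cases}\tag{1}$$

up to a logarithmic factor when $q=4s\le4$. We know of no earlier determination of either bound in this model.

The index is quadratic in the conditional law, so one might expect the classical rate $n^{-1/2}+n^{-4s/(4s+q)}$ (Bickel and Ritov (1988); Laurent (1996); Robins et al. (2008)). With a known design, that rate is attainable for the Gaussian-weight member of the Yin–Yuan class. Our lower bound shows that it is not attainable in general for the distance weight, which requires almost twice as many derivatives for root-$n$ estimation when $q$ is large.

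The closest work concerns a constant error variance under rough designs. Aronow and Lopatto (2026) found the minimax exponent $2(s+1)/(q+4)$ for $s>1$ and $q>4s$; see also Dobriban et al. (2026). These authors correct differences between close observations using local polynomials, and the term $s+1$ in (1) has the same geometric origin. Like Aronow and Lopatto, we use interpolating polynomials in the lower bound. However, their construction varies the design density and lets the error law depend on the covariate, whereas ours does neither. Moreover, the variance is root-$n$ estimable for $s\ge q/4$. Our upper bound must also handle a continuum of unknown quantile surfaces, which may touch one another.

Section 2 states the model and the main theorem. Section 3 describes the lower bound, and Section 4 constructs the estimator. Section 5 compares the result with existing estimators and other weights, and Section 6 lists the remaining questions. The proofs are collected in the Supplementary Material that follows Section 6.

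## 2 The model and its minimax rate

Let $X\in\mathbb R$ and $\mathbf Y\in[0,1]^q$. Write $f_t(\mathbf y)=\mathrm E(e^{\mathrm itX}|\mathbf Y=\mathbf y)$ and $w(t)=1/(\pi t^2)$, so that $|x|=\int(1-\cos tx)w(t)dt$. Let $\|\cdot\|$ be the $L^2$ norm under the law of $\mathbf Y$. By Theorem 3.1 of Yin and Yuan (2020),

$$\mathcal C^2(X|\mathbf Y)=\int\|f_t-\mathrm Ee^{\mathrm itX}\|^2w(t)dt=G-\theta,$$

where

$$G=\mathrm E|X-X'|,\qquad \theta=\mathrm E|X_{\mathbf Y}-X'_{\mathbf Y}|=\int(1-\|f_t\|^2)w(t)dt.$$

Here, $X'$ is an independent copy of $X$, and $X_{\mathbf Y},X'_{\mathbf Y}$ are conditionally independent draws from the law of $X$ given $\mathbf Y$. The normalized index is $R_c^2=1-\theta/G$.

For $s>0$, let $\|g\|_{C^s}$ be the maximum of the supremum norms of the derivatives of order less than $s$, and of the $(s+1-\lceil s\rceil)$-Hölder seminorms of those of order $\lceil s\rceil-1$. Fix $L\ge2$ and $\beta>q/2$, and put $\mathcal H=\{g:\|g\|_{C^s}\le L\}$.

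**Condition B$_1$:** We have $X=Q_U(\mathbf Y)$, where $U$ is uniform on $(0,1)$ and independent of $\mathbf Y$. The map $u\mapsto Q_u(\mathbf y)$ is nondecreasing, and $Q_u\in\mathcal H$ for every $u$.

**Condition B$_2$:** The density $p_0$ of $\mathbf Y$ satisfies $p_0\ge1/L$ on $[0,1]^q$ and $\|p_0\|_{C^\beta}\le L$.

Let $\mathcal P_s$ be the set of laws satisfying both conditions. For a suitable $L$, Condition B$_1$ covers $X=g(\mathbf Y)+\tau(\mathbf Y)\xi$, with $g,\tau\in C^s$, $\tau\ge0$, and any bounded $\xi$ independent of $\mathbf Y$. Condition B$_2$ asks for the same order of smoothness that Yin and Yuan use, but only of the design density.

We observe $n$ independent copies of $(X,\mathbf Y)$, and write

$$\sigma=\min(s,1),\qquad h=n^{-1/q},\qquad \epsilon_n=h^{s+\sigma}.$$

The positive constants $c$ and $C$ depend only on $(q,s,\beta,L)$, and may change from line to line.

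**Theorem 2.1** *Let $\lambda_n=\log n$ if $q=4s\le4$, and $\lambda_n=1$ otherwise. For all sufficiently large $n$,*

$$c(n^{-1/2}+\epsilon_n)\le\inf_{\hat T}\sup_{P\in\mathcal P_s}\mathrm E_P|\hat T-\mathcal C^2(X|\mathbf Y)|\le C\lambda_n(n^{-1/2}+\epsilon_n),$$

*where the infimum is over all estimators.*

**Corollary 2.1** *The same bounds hold for estimating:*

1. *$R_c^2$, over the laws in $\mathcal P_s$ with $G\ge1/4$;*
2. *$\mathcal C^2(\mathbf X|\mathbf Y)$ for $\mathbf X\in\mathbb R^p$, over the laws such that $(\mathbf e^T\mathbf X,\mathbf Y)$ has a law in $\mathcal P_s$ for every unit vector $\mathbf e$. The constants may then depend on $p$.*

## 3 The lower bound

Let $\mathcal A_s$ consist of the laws in $\mathcal P_s$ for which $\mathbf Y$ is uniform, $G\ge1/4$, and $X$ is the sum of a function of $\mathbf Y$ and an error independent of $\mathbf Y$.

**Theorem 3.1** *For all sufficiently large $n$, every estimator of $\mathcal C^2(X|\mathbf Y)$ or of $R_c^2$ has a worst-case mean absolute error of at least $c(n^{-1/2}+\epsilon_n)$ over $\mathcal A_s$.*

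The intuition for $s\ge1$ is as follows. The closest two design points are about $h^2$ apart. The other observations determine the gradient of the regression function only to within $h^{s-1}$. Noise much smaller than $h^{s+1}$ is therefore hidden even at the closest pair. Its low-order moments might still be found by averaging, so we match those moments, following the method of Lepski, Nemirovski, and Spokoiny (1999).

### 3.1 Least favorable distributions

In this subsection, suppose that $s+\sigma<q/2$ and that $n$ is large.

**Error distributions.** Fix an integer $M>\max(2,q/\sigma)$. Let $\Phi$ be the Legendre polynomial of degree $M$ on $[0,1]$, scaled to have supremum norm $1/2$. Let $\nu_0$ and $\nu_1$ have densities $1$ and $1+\Phi$ on $[0,1]$. Their moments of order less than $M$ agree.

**Regression functions.** Put $(K,s')=(0,s)$ if $s<1$, and $K=s'=\lfloor s\rfloor+1$ if $s\ge1$. Note that $K<q$. Let $\ell_0\in(h/2,h]$ be a power of two, and put $\ell_j=2^{-j}\ell_0$. Take a smooth $\psi$ that equals one on $[-1/2,1/2]^q$ and is supported in $[-1,1]^q$. For a bounded array $\omega$, define on the torus $\mathbb R^q/\mathbb Z^q$

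$$g_\omega(\mathbf y)=c_0h^s\sum_{j\ge0}2^{-js'}\sum_{\mathbf z\in\ell_j\mathbb Z^q/\mathbb Z^q}\psi\Big(\frac{\mathbf y-\mathbf z}{\ell_j}\Big)\sum_{|\mathbf a|\le K}\omega_{j\mathbf z\mathbf a}\Big(\frac{\mathbf y-\mathbf z}{\ell_j}\Big)^{\mathbf a},\tag{2}$$

where $\mathbf a$ is a multi-index and $c_0$ is a small constant. Draw the entries of $\omega$ independently from a fixed $C^\infty$ density supported in $[-1,1]$. Given $\omega$, generate

$$X_i=Y_i^{(1)}+g_\omega(\mathbf Y_i)+c_1\epsilon_n\xi_i,\qquad i=1,\dots,n.\tag{3}$$

Here, the $\mathbf Y_i$ are independent and uniform, $Y_i^{(1)}$ is the first coordinate of $\mathbf Y_i$, and the $\xi_i$ are independent draws from either $\nu_0$ or $\nu_1$.

The next lemma bounds the cost of changing the regression function at one design point while leaving it fixed at all the others.

**Lemma 3.1** *Let $\Lambda_i$ be the infimum of $\|v\|_1$ over finitely supported arrays $v$ such that $g_v(\mathbf Y_l)=h^s\mathbf 1(l=i)$ for all $l\le n$. Then, for every $x>0$,*

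$$P(\Lambda_i>x)\le Cx^{-q/\sigma}+Ce^{-cn}.$$

**Lemma 3.2** *For suitably small $c_0$ and $c_1$, the following statements hold:*

1. *For every $\omega$ with entries in $[-1,1]$, both laws in (3) belong to $\mathcal A_s$.*
2. *The value of $\theta$ does not depend on $\omega$, and its values under $\nu_0$ and $\nu_1$ differ by at least $c\epsilon_n$.*
3. *After averaging over $\omega$, the two laws of the sample are within $1/2$ in total variation.*

## 4 Estimation approaches

The usual U-statistic $\hat G$ estimates $G$ with error $O(n^{-1/2})$, so it suffices to estimate $\theta$. We use four independent samples of size $n$. Obtaining these by splitting the data changes only the constants.

### 4.1 Projection estimator

From the first sample, form the piecewise polynomial projection estimator $\hat p$ of $p_0$, using cubes with side of order $(\log n/n)^{1/(2\beta+q)}$, and truncate it to $[1/L,L]$. The standard bound, from Taylor's theorem and Bernstein's inequality, is

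$$\mathrm E\|\hat p-p_0\|_\infty\le C(\log n/n)^{\beta/(2\beta+q)}\le Cn^{-1/4}.\tag{4}$$

For a probability measure $\nu$ on $\mathcal H$, put $f_t^\nu(\mathbf y)=\int e^{\mathrm itg(\mathbf y)}d\nu(g)$ and

$$\begin{aligned}\Gamma_\nu(x,\mathbf y)&=\int|e^{\mathrm itx}-f_t^\nu(\mathbf y)|^2w(t)dt\\&=2\int|x-g(\mathbf y)|d\nu(g)-\iint|g(\mathbf y)-g'(\mathbf y)|d\nu(g)d\nu(g').\end{aligned}$$

This is twice the continuous ranked probability score (Gneiting and Raftery (2007)). Let $\tilde\nu$ minimize its mean over the second sample, among measures on a fixed finite $n^{-1}$-net of $\mathcal H$ in the supremum norm. Write $\tilde f_t=f_t^{\tilde\nu}$.

The third sample is used to choose, for each frequency $t$, a space $V_t$ of bounded complex functions of $\mathbf y$. We require that $\dim V_t\le N_t$, where $N_t$ is nonrandom and bounded in $t$.

**Definition 4.1** *Let $(\varphi_m)$ be an orthonormal basis of $V_t+\mathrm{span}(\tilde f_t)$ in $L^2(\hat p\,d\mathbf y)$. On the fourth sample, put $\zeta_i=e^{\mathrm itX_i}-\tilde f_t(\mathbf Y_i)$, and define*

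$$\hat\Delta_t=\frac1{n(n-1)}\sum_{i\ne l}\sum_m\zeta_i\overline{\varphi_m(\mathbf Y_i)}\;\overline{\zeta_l}\,\varphi_m(\mathbf Y_l),$$

$$\hat\theta=\frac1n\sum_{i=1}^n\Gamma_{\tilde\nu}(X_i,\mathbf Y_i)-\int\hat\Delta_tw(t)dt.$$

The second-order correction is of the type used by Laurent (1996) and Robins et al. (2008). It reduces estimation to approximation. Below, distances are measured in $\|\cdot\|$.

**Lemma 4.1** *Uniformly over $\mathcal P_s$,*

$$\mathrm E|\hat\theta-\theta|\le C(n^{-1/2}+\epsilon_n)+C\int\Big\{\mathrm E\,\mathrm{dist}^2(f_t,V_t)+\min(1,t^2)\frac{\sqrt{N_t}}n\Big\}w(t)dt.\tag{5}$$

### 4.2 Fixed slices

**Lemma 4.2** *Let $V$ consist of the functions that are polynomials of degree less than $s$ on each cube of a regular partition with side $d$. Under Condition B$_1$,*

$$\mathrm{dist}(f_t,V)\le C\max(|t|,|t|^{s/\sigma})\,d^s.$$

If $s\le1$ or $q\le4$, these spaces give the upper bound in Theorem 2.1, provided that $d$ varies with $t$.

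### 4.3 Data-driven slices

In the remaining cases, we use the representation $f_t=\int_0^1e^{\mathrm itQ_u}du$. At high frequencies, this integral is appreciable only where many quantile surfaces lie close together. At such places, the data locate the surfaces accurately, so most of the oscillation can be removed before slicing. The following theorem makes this precise, and is the main step in the upper bound.

**Theorem 4.1** *Let $s>1$ and $q>2s$. Let $\delta=2^{-J}$ for an integer $J\ge1$, let $\ell\le1$ be a power of two, and let $0<r\le\ell^s$. From $n$ observations, one can construct spaces $V_t$, for $|t|\le1/r$, such that*

$$\dim V_t\le C(\ell^{s-1}/r)^q\,\delta^{-q/(2s)}\tag{6}$$

*and, uniformly over $\mathcal P_s$,*

$$r\int_{|t|\le1/r}\mathrm E\,\mathrm{dist}^2(f_t,V_t)dt\le CJ^3\delta+Ce^{-cn\ell^q\delta^2}\mathbf 1(\ell<1).\tag{7}$$

Choosing between the two constructions gives the upper bound.

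**Theorem 4.2** *For every $s>0$ and $q\ge1$, the spaces and tuning parameters can be chosen so that*

$$\sup_{P\in\mathcal P_s}\mathrm E_P|\hat\theta-\theta|\le C\lambda_n(n^{-1/2}+\epsilon_n).$$

## 5 Comparisons

**Example 5.1** Let $\mathbf Y$ be uniform, and apply the slicing estimator of Yin and Yuan (2020, equation (9)) with $H$ congruent cubes. Let $O\asymp\min(H,n)$ be the expected number of occupied cubes. Conditioning on the cell counts gives the following biases.

- If $X$ is uniform on $[0,1]$ and independent of $\mathbf Y$, the bias is $(O-1)/(3n)$.
- If $X=Y^{(1)}$, the bias is $-1/(3n)-(1-O/n)/(3H^{1/q})$.

Use the first law when $H\ge n^{q/(q+1)}$, and the second otherwise. For every $H$ and every $s$, the worst-case error is then at least $cn^{-1/(q+1)}$. For instance, if $q=6$ and $s=2$, this slicing estimator cannot improve on $n^{-1/7}$, whereas the minimax rate is $n^{-1/2}$.

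The lower bound itself depends on the heavy tail of the distance weight.

**Proposition 5.1** *Suppose that $p_0$ is known, and replace $w$ with a nonnegative weight that has finite moments of all orders, such as a Gaussian weight. The resulting index can be estimated over $\mathcal P_s$ with mean absolute error $O(n^{-1/2}+n^{-4s/(4s+q)})$.*

Thus, for a uniform design with $q\ge5$ and $q/4\le s<q/2-1$, the Gaussian-weight index is root-$n$ estimable, but the distance-weight index is not.

## 6 Conclusion

Under Conditions B$_1$ and B$_2$, we have found the minimax rate for the Yin–Yuan index up to constants, apart from four boundary cases. For $(s,q)=(1/4,1)$, $(1/2,2)$, $(3/4,3)$, and $(1,4)$, the risk lies between the orders $n^{-1/2}$ and $n^{-1/2}\log n$, and we have not determined its exact order.

The result concerns worst-case estimation of the value of the index. It does not bound the power of independence tests. Nor does it conflict with results that assume uniformly smooth conditional densities, because the laws in (3) do not satisfy such assumptions. Our estimator uses $s$, $\beta$, and $L$, and searches over large finite sets. An adaptive and computationally practical version remains to be found.

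## Supplementary Material

### S1 Proof of Lemma 3.1

Condition on $\mathbf Y_i$. Let $\rho$ be the distance on the torus from $\mathbf Y_i$ to its $(K+1)$th nearest neighbor. Binomial bounds give

$$P(\rho\ge1/2)\le Ce^{-cn},\qquad P(\rho\le xh)\le Cx^{q(K+1)}.\tag{8}$$

Given any value of $\rho<1/2$, the $K$ nearer points, in the order of their indices, are $\mathbf Y_i+\rho\mathbf Z_1,\dots,\mathbf Y_i+\rho\mathbf Z_K$. Here, the $\mathbf Z_l$ are independent and uniform on the unit ball. Among polynomials $R$ of degree at most $K$ with $R(\mathbf 0)=1$ and $R(\mathbf Z_l)=0$ for all $l$, choose one with the smallest sum $W$ of absolute coefficients.

Take the least $j\ge0$ with $2\sqrt q\,\ell_j<\rho$, so that $2^j\le C(1+h/\rho)$. Let $\mathbf z$ be the grid point of level $j$ nearest to $\mathbf Y_i$. The function

$$\psi\{(\mathbf y-\mathbf z)/\ell_j\}\,R\{(\mathbf y-\mathbf Y_i)/\rho\}$$

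equals one at $\mathbf Y_i$ and vanishes at every other design point. As a polynomial in $(\mathbf y-\mathbf z)/\ell_j$, its second factor has coefficients bounded by $CW$. Hence, on $\{\rho<1/2\}$,

$$\Lambda_i\le C(1+h/\rho)^{s'}W.\tag{9}$$

If $s<1$, then $K=0$ and $W=1$, and the lemma follows from (8).

Now let $s\ge1$. Write $\mathbf Z_l=a_l\mathbf e_l$, with $|\mathbf e_l|=1$. The radii and directions are independent, and $P(a_l\le x)\le x^q$. We use two interpolants.

- The product $\prod_l(1-\mathbf e_l^T\mathbf z/a_l)$ gives $W\le C\prod_la_l^{-1}$.
- Let $\lambda$ be the smallest singular value of the $K\times q$ matrix with rows $\mathbf e_l^T$. The affine function $1-\mathbf v^T\mathbf z$, where $\mathbf v$ is the least-norm solution of $\mathbf e_l^T\mathbf v=1/a_l$ for all $l$, gives $W\le C/(\lambda\min_la_l)$.

Together, these give

$$W\le C\max_l\frac{W_l}{a_l},\qquad W_l=\min\Big(\lambda^{-1},\prod_{m\ne l}a_m^{-1}\Big).$$

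We have $\lambda\ge K^{-1/2}\min_l\mathrm{dist}(\mathbf e_l,\mathrm{span}\{\mathbf e_m:m\ne l\})$. Each of these Euclidean distances stochastically dominates the absolute value of one coordinate of a uniform unit vector. Therefore, $\mathrm E\lambda^{-1/2}<\infty$, and

$$\mathrm EW_l^q\le\mathrm E\lambda^{-1/2}\prod_{m\ne l}\mathrm Ea_m^{-(q-1/2)}<\infty.$$

Because $W_l$ is independent of $a_l$, it follows that $P(W>x\mid\rho)\le Cx^{-q}$ for all $x>0$. By (9),

$$P(\Lambda_i>x,\ \rho<1/2)\le Cx^{-q}\,\mathrm E(1+h/\rho)^{qK}.$$

The expectation is bounded, by (8). ∎

### S2 Proofs of Lemma 3.2 and Theorem 3.1

*Part 1.* The derivatives of order $m$ of the $j$th layer in (2) are bounded by $Cc_0h^s2^{-js'}\ell_j^{-m}$. That layer thus has $C^s$ norm at most $Cc_02^{-j(s'-s)}$, which is summable if $s\ge1$. If $s<1$, then

$$|g_\omega(\mathbf y)-g_\omega(\mathbf y')|\le Cc_0\sum_j\ell_j^s\min(1,|\mathbf y-\mathbf y'|/\ell_j)\le Cc_0|\mathbf y-\mathbf y'|^s.$$

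Choose $c_0$ so that $\|g_\omega\|_{C^s}\le1/2$. Condition B$_1$ then holds for large $n$. In addition, $\|g_\omega\|_\infty\le Ch^s$, so $G\to1/3$ uniformly in $\omega$.

*Part 2.* We have $\theta=c_1\epsilon_n\mathrm E|\xi-\xi'|$, and $\mathrm E|\xi-\xi'|=2\int F(1-F)$, where $F$ is the distribution function of $\xi$. The latter quantity equals $1/3$ under $\nu_0$. With $\Phi_1(x)=\int_0^x\Phi$, its value under $\nu_1$ is

$$\frac13+2\int_0^1(1-2x)\Phi_1(x)dx-2\int_0^1\Phi_1^2(x)dx.$$

The first integral equals $-\int_0^1(x-x^2)\Phi(x)dx$, which is zero because $M>2$. The second is positive.

*Part 3.* Change the laws of $\xi_1,\dots,\xi_n$ from $\nu_0$ to $\nu_1$, one at a time. At step $i$, condition on the design and on the other errors. Put $\eta=c_1h^\sigma$, and let $v$ be an array as in Lemma 3.1. Because $g_\omega$ is linear in $\omega$, the response vector depends on $(\omega,\xi_i)$ only through $\omega+\eta\xi_iv$.

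Let $\chi$ be the joint density of the coordinates of $\omega$ in the support of $v$. This is a product density, so each of its partial derivatives of order $M$ has $L^1$ norm at most $C$, regardless of the number of coordinates. Expand in $x$ by Taylor's formula. The terms of order less than $M$ cancel, leaving

$$\Big\|\int\chi(\cdot-\eta xv)\,d(\nu_0-\nu_1)(x)\Big\|_{L^1}\le\frac{2\eta^M}{M!}\|\partial_v^M\chi\|_{L^1}\le C(\eta\|v\|_1)^M.$$

By Lemma 3.1 and $M>q/\sigma$, step $i$ therefore changes the law of the sample by at most

$$\mathrm E\min\{1,C(\eta\Lambda_i)^M\}\le C\eta^{q/\sigma}+Ce^{-cn}$$

in total variation. Because $n\eta^{q/\sigma}=c_1^{q/\sigma}$, the sum over $i$ is at most $1/2$ when $c_1$ is small and $n$ is large. ∎

*Proof of Theorem 3.1.* First, take $X=Y^{(1)}+\xi$, where $\xi$ is Bernoulli with parameter $a$. With $v=2a(1-a)$, we have

$$G=\frac{1+2v}3,\qquad\mathcal C^2=\frac{1-v}3,\qquad R_c^2=\frac{1-v}{1+2v}.$$

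For small $c$, the samples with $a=1/4$ and $a=1/4+cn^{-1/2}$ are within $1/2$ in total variation. Le Cam's two-point bound shows that both minimax risks are at least $cn^{-1/2}$. This suffices if $s+\sigma\ge q/2$.

Otherwise, apply the two-point bound to the mixtures in Lemma 3.2. Every estimator of $\theta$ then has worst-case error at least $c\epsilon_n$. An estimator $\hat T$ of $\mathcal C^2$ yields the estimator $\hat G-\hat T$ of $\theta$. An estimator $\hat T\in[0,1]$ of $R_c^2$ yields $\hat G(1-\hat T)$. Both minimax risks are thus at least $c\epsilon_n-Cn^{-1/2}$. A suitable convex combination of the two lower bounds proves the theorem. ∎

### S3 Proof of Lemma 4.1

Put $\Delta(\nu)=\int\|f_t-f_t^\nu\|^2w(t)dt$. Conditioning on $\mathbf Y$ gives $\mathrm E\Gamma_\nu=\theta+\Delta(\nu)$. The law of $Q_U$ has $\Delta=0$, and moving it onto the net changes $\Gamma$ by at most $4/n$. Hence,

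$$\Delta(\tilde\nu)\le4/n+2\sup_\nu|(P_n-P)\Gamma_\nu|,$$

where $P_n$ is the empirical law of the second sample.

The supremum is at most three times the corresponding supremum over the functions $|x-g(\mathbf y)|$ and $|g(\mathbf y)-g'(\mathbf y)|$, for $g,g'\in\mathcal H$. These are uniformly bounded, and have supremum-norm entropy at most $C\eta^{-q/s}$ at radius $\eta$ (van der Vaart and Wellner (1996, Theorem 2.7.1)). Dudley's bound gives

$$\mathrm E\Delta(\tilde\nu)\le C\inf_{0<\eta\le1/2}\Big(\eta+n^{-1/2}\int_\eta^1x^{-q/(2s)}dx\Big)\le Cn^{-\min(s/q,1/4)}.$$

By (4) and the independence of the samples,

$$\mathrm E\{\|\hat p-p_0\|_\infty\Delta(\tilde\nu)\}\le C(n^{-1/2}+n^{-2s/q})\le C(n^{-1/2}+\epsilon_n).\tag{10}$$

Now condition on the first three samples. Put $e_t=f_t-\tilde f_t$, and let $\Pi_t$ be the projection onto $V_t+\mathrm{span}(\tilde f_t)$ in $L^2(\hat p\,d\mathbf y)$. The mean of $\hat\Delta_t$ is the squared norm of $\Pi_t(e_tp_0/\hat p)$ in that space. Both $p_0$ and $\hat p$ lie in $[1/L,L]$, and $(I-\Pi_t)e_t=(I-\Pi_t)f_t$. Therefore,

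$$\big|\mathrm E\hat\Delta_t-\|e_t\|^2\big|\le C\|\hat p-p_0\|_\infty\|e_t\|^2+C\,\mathrm{dist}^2(f_t,V_t).$$

Next, $|\zeta_i|\le C\min(1,|t|)$. The conditional mean of the symmetrized kernel, given one observation, is $\mathrm{Re}\{\zeta_i\overline{\Pi_t(e_tp_0/\hat p)(\mathbf Y_i)}\}$. Its second moment is at most $C\min(1,t^4)$. By orthonormality, the kernel itself has second moment at most $C\min(1,t^4)(N_t+1)$. Hoeffding's variance formula gives

$$\mathrm{sd}(\hat\Delta_t)\le C\min(1,t^2)\big(n^{-1/2}+\sqrt{N_t}/n\big).$$

Finally, the first term of $\hat\theta$ has mean $\theta+\int\|e_t\|^2w(t)dt$ and standard deviation $O(n^{-1/2})$. Integrate the preceding two bounds against $w$, take expectations, and apply (10). ∎

### S4 Proof of Lemma 4.2

We first record a bound that is also needed for complex frequencies.

**Lemma S1** *Let $s>1$, and let $\phi$ have $C^s$ norm at most $C$ on a cube $B$ of bounded dimension, with side $\eta$ and center $\mathbf z_B$. Suppose that $1\le\lambda\le1/\eta$. For complex $\tau$ with $|\tau|\le2\lambda$, the function $\exp[\mathrm i\tau\{\phi-\phi(\mathbf z_B)\}]$ and its reciprocal are bounded by a constant on $B$. Furthermore, on $B$, this function is within $C(\lambda\eta)^s$ of its Taylor polynomial of degree $\lceil s\rceil-1$ at $\mathbf z_B$.*

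*Proof.* The function $\mathbf x\mapsto\tau\{\phi(\mathbf z_B+\mathbf x/\lambda)-\phi(\mathbf z_B)\}$ has bounded $C^s$ norm on a cube of side $\lambda\eta\le1$. The same is therefore true of the exponentials. Apply Taylor's theorem in $\mathbf x$. ∎

To prove Lemma 4.2, approximate each $e^{\mathrm itQ_u}$ and integrate over $u$. If $s\le1$ or $|t|\le1$, then $e^{\mathrm itQ_u}-1$ has $C^s$ norm at most $C|t|$, giving an error of $C|t|d^s$. If $s>1$ and $1<|t|\le1/d$, use Lemma S1 with $\lambda=|t|$. If $s>1$ and $|t|>1/d$, use the zero function. ∎

### S5 Proof of Theorem 4.1

If $\ell=1$, Lemma 4.2 with $d\asymp r\delta^{1/(2s)}$ gives both (6) and (7). Suppose that $\ell<1$, and partition $[0,1]^q$ into cubes of side $\ell$. We construct a space on each cube, and let $V_t$ be their direct sum.

Fix one cube $A$, and rescale it to $[0,1]^q$. Let $\mathbb P$ be the law of $(X,\mathbf Y)$ given $\mathbf Y\in A$, and let $\mu$ be its $\mathbf Y$-marginal. Let $\hat{\mathbb P}$ be the empirical law of the observations in $A$. If there are none, use the zero space on $A$.

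Put $b=C_0\ell^s\ge r$, where $C_0\ge1$ is a sufficiently large constant. Rounding the coefficients of Taylor polynomials gives a finite set $\mathcal N$ of polynomials of degree less than $s$, not depending on the unknown law, with the following property. For every $u$, there is a $P_u\in\mathcal N$ such that, in the rescaled coordinates,

$$\|Q_u-P_u\|_{C^s}\le b.\tag{11}$$

All choices below are made from finite sets, with ties broken in a fixed order.

**Step 1: Confidence sets for the quantile surfaces.** We use sign counts, in the spirit of regression depth (Rousseeuw and Hubert (1999)). Let $\mathcal S$ consist of the sets $\{R>0\}$, where $R$ is a polynomial of degree less than $s$. Consider the events

$$\{\mathbf Y\in S\},\qquad\{\mathbf Y\in S,\ X<P(\mathbf Y)\},\qquad\{\mathbf Y\in S,\ X\le P(\mathbf Y)\},$$

for $S\in\mathcal S$ and polynomials $P$ of degree less than $s$. They form a Vapnik–Chervonenkis class of bounded dimension. For such a class and $m$ observations, the uniform deviation exceeds $\delta$ with probability at most $Ce^{-cm\delta^2}$ (van der Vaart and Wellner (1996, Theorem 2.14.9)).

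Let $\mathcal E$ be the event that $A$ contains an observation and $|\hat{\mathbb P}-\mathbb P|\le\delta$ on this class. The number of observations in $A$ is binomial, with mean at least $n\ell^q/L$. Averaging over this number gives

$$\Pr(\mathcal E^c)\le Ce^{-cn\ell^q\delta^2}.\tag{12}$$

Consider the dyadic intervals $I=(u_-,u_+]\cap(0,1)$ of length $|I|=2^{-j}$, for $0\le j\le J$. Let $\mathcal K_I$ be the set of $P\in\mathcal N$ such that, for all $S\in\mathcal S$,

$$\begin{aligned}\hat{\mathbb P}\{\mathbf Y\in S,\ X<P(\mathbf Y)-b\}&\le u_+\hat{\mathbb P}(\mathbf Y\in S)+2\delta,\\ \hat{\mathbb P}\{\mathbf Y\in S,\ X\le P(\mathbf Y)+b\}&\ge u_-\hat{\mathbb P}(\mathbf Y\in S)-2\delta.\end{aligned}$$

Condition B$_1$ implies that $\mathbb P\{X<Q_u(\mathbf Y)|\mathbf Y\}\le u\le\mathbb P\{X\le Q_u(\mathbf Y)|\mathbf Y\}$. Thus, on $\mathcal E$, we have $P_u\in\mathcal K_I$ for every $u\in I$.

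Put $v_\pm=u_\pm\pm|I|$, and call $I$ *interior* if $0<v_-$ and $v_+<1$. We claim that, on $\mathcal E$, for every interior $I$ and every $P\in\mathcal K_I$,

$$\mu\{Q_{v_-}-3b\le P\le Q_{v_+}+3b\}\ge1-8\delta/|I|.\tag{13}$$

To see this, take $S=\{P-P_{v_+}>2b\}$. On $S$, we have $P-b>Q_{v_+}$. The first inequality defining $\mathcal K_I$ then gives $v_+\mu(S)\le u_+\mu(S)+4\delta$, so $\mu(S)\le4\delta/|I|$. Outside $S$, we have $P\le Q_{v_+}+3b$. The second inequality, applied to $S=\{P_{v_-}-P>2b\}$, gives the lower bound in the same way.

**Step 2: Regions on which the surfaces are located.** If $\mathcal K_I$ is empty, put $S_I=\emptyset$. Otherwise, fix $\hat P_I\in\mathcal K_I$. From the finite set $\mathcal K_I-\hat P_I$, choose a basis $D_1,\dots,D_{d_I}$ of its span with the largest absolute determinant. Note that $d_I\le C$. By Cramer's rule, each member of the set is a combination of the $D_l$, with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008). Define

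$$S_I=\{\mathbf y:|D_l(\mathbf y)|\le7b\text{ for all }l\},\qquad T_I=S_I\setminus\bigcup_{I'\supsetneq I}S_{I'}.$$

These sets are determined by the data. For each $\mathbf y$, the intervals $I$ with $\mathbf y\in T_I$ are disjoint.

Call an interior $I$ *exceptional at* $\mathbf y$ if $Q_{v_+}(\mathbf y)-Q_{v_-}(\mathbf y)\le b$, but $\mathbf y\notin S_I$. Apply (13) to the $d_I+1$ polynomials $\hat P_I$ and $\hat P_I+D_l$. On $\mathcal E$, this gives

$$\mu\{\mathbf y:I\text{ is exceptional at }\mathbf y\}\le C\delta/|I|.\tag{14}$$

**Step 3: The slices and their number.** The polynomial map

$$\Psi_I(\mathbf y)=(\mathbf y,\ D_1(\mathbf y)/b,\dots,D_{d_I}(\mathbf y)/b)$$

sends $S_I$ into $\Omega_I=[0,1]^q\times[-7,7]^{d_I}$. For $|I|=2^{-j}$, let $\eta_j$ be the largest power of two not exceeding $(r/b)(2^j\delta)^{1/(2s)}$. Then, $\eta_j\le1$. Partition $\Omega_I$ into cubes $B$ of side $\eta_j$.

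The cube containing $\Psi_I(\mathbf y)$ is determined by the signs of $O(1/\eta_j)$ polynomials in $\mathbf y$ of bounded degree. Any $m$ polynomials of bounded degree in $q$ variables realize at most $Cm^q$ sign vectors, with zero signs allowed (Warren (1968); Pollack and Roy (1993)). Hence, at most $C\eta_j^{-q}$ cubes meet $\Psi_I(S_I)$.

On $A$, use the span of the functions

$$\mathbf 1\{\mathbf y\in T_I,\ \Psi_I(\mathbf y)\in B\}\;e^{\mathrm it\hat P_I(\mathbf y)}\;\Psi_I(\mathbf y)^{\mathbf a},\tag{15}$$

over all $I$, $B$, and $|\mathbf a|<s$. Summing over the cubes $A$, we obtain

$$\dim V_t\le C\ell^{-q}(b/r)^q\sum_{j=0}^J2^j(2^j\delta)^{-q/(2s)}.$$

Because $q>2s$, this proves (6).

**Step 4: Approximation of each quantile surface.** Work on $\mathcal E$. For $u\in I$, write $P_u-\hat P_I=\sum_lc_l(u)D_l$, with $|c_l(u)|\le1$. Then,

$$Q_u-\hat P_I=b\,\phi_u\circ\Psi_I,\qquad\phi_u(\mathbf y,\mathbf z)=\frac{(Q_u-P_u)(\mathbf y)}b+\sum_lc_l(u)z_l.$$

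By (11), $\|\phi_u\|_{C^s(\Omega_I)}\le C$.

On each slice in (15) with $I\ni u$, approximate $e^{\mathrm itQ_u}$ by replacing $e^{\mathrm itb\phi_u}$ with its Taylor polynomial at the center of $B$. Where $\mathbf y$ belongs to no $T_I$ with $I\ni u$, use zero. For each $u$, the resulting function of $\mathbf y$ lies in the span of (15). Write its error as $e^{\mathrm itQ_u(\mathbf y)}R(t,u,\mathbf y)$, where $R$ is entire in $t$.

For $j\le J$, let $\mathcal U_j(\mathbf y)$ be the union of the intervals $I$ of length $2^{-j}$ with $\mathbf y\in T_I$. Let $\mathcal U_{J+1}(\mathbf y)$ be the rest of $(0,1)$. Lemma S1, with $\lambda=b/r$, gives

$$|R(t,u,\mathbf y)|\le C(2^j\delta)^{1/2},\qquad u\in\mathcal U_j(\mathbf y),\quad t\in\mathbb C,\quad|t|\le2/r.\tag{16}$$

This also holds for $j=J+1$, where $R=1$ and $2^j\delta=2$. Integrating over $u$ gives an approximation of $f_t$ in the span of (15), with error

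$$Z_t(\mathbf y)=\sum_{j=0}^{J+1}\int_{\mathcal U_j(\mathbf y)}e^{\mathrm itQ_u(\mathbf y)}R(t,u,\mathbf y)du.$$

**Step 5: Cancellation between separated surfaces.** Fix $\mathbf y$, and omit it from the notation. For $l\in\mathbb Z$, put $\mathcal W_l=\{u:lb\le Q_u<(l+1)b\}$. These sets are intervals, because $Q_u$ is nondecreasing in $u$.

Bound the indicator of $\{|t|\le1/r\}$ by $e^{(1-r^2t^2)/2}$. For any measurable set $\mathcal U$ and any function $|c(u)|\le1$, we obtain

$$r\int_{|t|\le1/r}\Big|\int_{\mathcal U}c(u)e^{\mathrm itQ_u}du\Big|^2dt\le C\iint_{\mathcal U^2}e^{-(Q_u-Q_v)^2/(2r^2)}du\,dv\le C\sum_l|\mathcal U\cap\mathcal W_l|^2.\tag{17}$$

For the last step, $r\le b$ implies that the Gaussian factor is at most $Ce^{-|l-l'|}$ on $\mathcal W_l\times\mathcal W_{l'}$.

By (16) and Cauchy's estimates, $R=\sum_{m\ge0}c_m(u)(rt)^m$, with $|c_m(u)|\le C2^{-m}(2^j\delta)^{1/2}$ on $\mathcal U_j$. Apply (17) to each coefficient. Minkowski's inequality over $m$ and the Cauchy–Schwarz inequality over $j$ give

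$$r\int_{|t|\le1/r}|Z_t|^2dt\le CJ\sum_{j=0}^{J+1}2^j\delta\sum_l|\mathcal U_j\cap\mathcal W_l|^2.\tag{18}$$

It remains to bound the inner sum. Put $x_l=|\mathcal U_j\cap\mathcal W_l|$. Because $\sum_lx_l\le1$, the terms with $x_l<16\cdot2^{-j}$ contribute at most $16\cdot2^{-j}$.

For any other term, choose $i$ such that $8\cdot2^{-i}\le x_l<16\cdot2^{-i}$. Then, $3\le i<j$. Some $u\in\mathcal U_j\cap\mathcal W_l$ is at a distance greater than $3\cdot2^{-i}$ from both ends of $\mathcal W_l$. Let $I$ be the dyadic interval of length $2^{-i}$ containing $u$. Its points $v_\pm$ lie in $\mathcal W_l$, so $I$ is interior and $Q_{v_+}-Q_{v_-}\le b$. However, $u\in\mathcal U_j$ and $i<j$ imply that $\mathbf y\notin S_I$. Thus, $I$ is exceptional at $\mathbf y$.

Different $l$ give different intervals $I$, because $I\subset\mathcal W_l$. Therefore,

$$\sum_lx_l^2\le16\cdot2^{-j}+256\sum_{I\text{ exceptional at }\mathbf y}|I|^2.$$

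By (14), the $\mu$-integral of the right-hand side is at most

$$16\cdot2^{-j}+C\delta\sum_I|I|=16\cdot2^{-j}+C(J+1)\delta\le CJ2^{-j}.$$

On $\mathcal E$, the $\mu$-integral of (18) is thus at most $CJ^3\delta$.

On $\mathcal E^c$, approximate $f_t$ by zero on $A$, which gives the bound $2$ instead. Use (12), and sum over $A$ with weights $\Pr(\mathbf Y\in A)$. This proves (7). ∎

### S6 Proof of Theorem 4.2

We bound the integral in (5). For $|t|\le1$, always use Lemma 4.2 with $d\asymp h$. Then, $N_t\le Cn$, and these frequencies contribute $O(h^{2s}+n^{-1/2})=O(\epsilon_n+n^{-1/2})$.

**Case 1: $s\le1$ or $q\le4$.** Put $t_n=n^{2\sigma/q}$, and note that $1/t_n\le\epsilon_n+n^{-1/2}$. For $|t|>t_n$, take $V_t=\{0\}$, which contributes $O(1/t_n)$.

For $1<|t|\le t_n$, put $x=(|t|/t_n)^{q/\sigma}$, and use Lemma 4.2 with $d\asymp|t|^{-1/\sigma}x^{1/(4s+q)}$. Then,

$$\mathrm{dist}^2(f_t,V_t)+\frac{\sqrt{N_t}}n\le Cx^{2s/(4s+q)}=C(|t|/t_n)^a,\qquad a=\frac{2sq}{\sigma(4s+q)}.\tag{19}$$

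If $a>1$, the contribution is $O(1/t_n)$. If $a\le1$, it is at most

$$Ct_n^{-a}\log t_n\le Cn^{-4s/(4s+q)}\log n.$$

Because $s\ge\sigma$, the condition $a\le1$ implies that $q\le4s$, with equality only if $s\le1$. The last bound is therefore $O(\lambda_nn^{-1/2})$.

**Case 2: $s>1$ and $q\ge2s+2$.** Consider the bands $1/(2r)<|t|\le1/r$, where $r$ ranges over the powers of two in $[\epsilon_n,1/2]$. At higher frequencies, take $V_t=\{0\}$, which contributes $O(\epsilon_n)$.

For a given band, put

$$k=r/\epsilon_n\ge1,\qquad\gamma=\frac{s-1}{2s(2s+3)}.$$

Let $\delta$ be the largest power of two not exceeding $k^{-1-\gamma}/2$. Let $\ell$ be the smallest power of two that is at least

$$\min\big[1,\ \max\{r^{1/s},\ hk^{(2+3\gamma)/q}\}\big].$$

Then, $r\le\ell^s$. If $\ell<1$, we also have $n\ell^q\delta^2\ge ck^\gamma$. Use the spaces of Theorem 4.1. Because $w\le Cr^2$ on the band, its approximation term in (5) is at most

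$$Cr(J^3\delta+e^{-ck^\gamma})\le C\epsilon_nk^{-\gamma/2}.\tag{20}$$

By (6) and $n^{-1}=h^q$,

$$\sqrt{N_t}/n\le C\big(h^2\ell^{s-1}r^{-1}\delta^{-1/(2s)}\big)^{q/2}.$$

We bound $h^2\ell^{s-1}/r$ for each of the two terms in the maximum defining $\ell$. For the first, $r\le1$ implies that $h\le k^{-1/(s+1)}$, so

$$h^2r^{-1/s}=h^{(s-1)/s}k^{-1/s}\le k^{-2/(s+1)}.$$

For the second, $q\ge2s+2$ gives

$$k^{-1+(s-1)(2+3\gamma)/q}\le k^{-2/(s+1)+3\gamma/2}.$$

In addition, $\delta^{-1/(2s)}\le Ck^{1/(2s)+\gamma/2}$. By the choice of $\gamma$,

$$-\frac2{s+1}+\frac1{2s}+2\gamma=-\frac{1+\gamma}{s+1}.$$

Because $q/2\ge s+1$, it follows that $\sqrt{N_t}/n\le Ck^{-1-\gamma}$. The band has $w$-measure at most $Cr$, so its variance term in (5) is at most $C\epsilon_nk^{-\gamma}$.

The values of $k$ double from one band to the next. This bound and (20) therefore sum to $O(\epsilon_n)$.

**Case 3: $q\ge5$ and $s>q/2-1$.** Put $s_0=q/2-1>1$. After enlarging $L$, the model $\mathcal P_s$ is contained in $\mathcal P_{s_0}$. The estimator of Case 2, constructed for $s_0$, has error $O(n^{-1/2})$. ∎

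### S7 Proofs of Theorem 2.1, Corollary 2.1, and Proposition 5.1

Theorem 2.1 follows from Theorems 3.1 and 4.2, using the estimator $\hat G-\hat\theta$.

For part 1 of Corollary 2.1, use $1-\hat\theta/\max(\hat G,1/4)$ for the upper bound and Theorem 3.1 for the lower bound.

For part 2, recall that $|\mathbf x|=c_p\int|\mathbf e^T\mathbf x|d\mathbf e$, where $d\mathbf e$ is the uniform distribution on the unit sphere. The distance formula for the index then gives

$$\mathcal C^2(\mathbf X|\mathbf Y)=c_p\int\mathcal C^2(\mathbf e^T\mathbf X|\mathbf Y)d\mathbf e.$$

Averaging the univariate estimators proves the upper bound. Taking $\mathbf X=(X,0,\dots,0)^T$ proves the lower bound.

For Proposition 5.1, the index is the weighted integral of $\|f_t\|^2-|\mathrm Ee^{\mathrm itX}|^2$. The empirical characteristic function estimates the second term with mean absolute error $O(n^{-1/2})$ for every $t$. For the first term, use $\hat\Delta_t$ with $\tilde f_t=0$ and $\hat p=p_0$. Take the spaces from Case 1 of Section S6, but for $|t|\le1$, use the partition given there by setting $|t|=1$.

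The calculation in (19) is valid for all $s$ and $q$. The argument of Section S3, now with $|\zeta_i|=1$, bounds the error at frequency $t$ by

$$C\{n^{-1/2}+(1+|t|)^an^{-4s/(4s+q)}\}.$$

Integrating against the weight completes the proof. ∎
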